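# How Many Confidence Sets Does a Distributionally Robust Markov Decision Process Need?

Claude

*Autonomous unpublished manuscript*

We study Markov decision processes whose uncertain parameters are described by nested confidence sets, as proposed by Xu and Mannor. A model that keeps only $n$ confidence levels is safe but conservative. We ask how much value it gives up and where the levels should be placed. For every choice of levels we compute the worst-case loss exactly. With effective horizon $H$, equally spaced levels, which are optimal for a single stage, need order $H/\varepsilon$ layers to keep the loss per stage below $\varepsilon$. The levels $i/n-\sin(2\pi i/n)/(2\pi)$ need only $\lceil\pi\sqrt H/\varepsilon\rceil$ layers, whatever the states, actions and sets. For long horizons these levels are optimal including the constant, and fitting both sets and levels to each state of a known instance saves exactly a factor of two. For discounted problems with at most $K$ states, the number of levels that must be fixed in advance is of order $K\log(1+\sqrt H/K)/\varepsilon$.

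*Key words:* Markov decision process, distributional robustness, nested confidence sets, optimal discretization.

*MSC Subject Classification:* Primary: 90C40; Secondary: 90C17, 41A55

## 1. Introduction.

Robust Markov decision processes protect a decision maker against errors in rewards and transition probabilities by planning for the worst member of an uncertainty set (Iyengar [10], Nilim and El Ghaoui [13]). Xu and Mannor [18] refined this model by giving each state $n$ nested sets, the $i$th of which contains the parameters with probability at least $\lambda_i$. They reduced the resulting distributionally robust problem to a robust MDP whose uncertainty set is a weighted Minkowski sum of the layers. The reduction has since been extended to richer ambiguity sets (Yu and Xu [19]; see Grand-Clément [7] for a recent account).

Xu and Mannor observe that their model can be made more accurate by adding layers. Each layer, however, must be estimated or elicited, and each adds an inner optimization problem to every Bellman update. How many layers are needed, and at which confidence levels? As far as we know, this question has not been studied for multi-stage problems.

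Existing tools suggest an answer. For one stage, choosing levels is a quadrature problem for a monotone function. Equal spacing is then optimal and the error is of order $1/n$ (Kiefer [11]; see Babenko and Babenko [2] for set-valued functions, and Williamson and Downs [17] for outward rounding in probabilistic arithmetic). The one-stage error can be propagated by the simulation lemma, whose tight form is due to Lobel and Parr [12]. With rewards in $[0,1]$, discount factor $\gamma$ and $H=1/(1-\gamma)$, this bounds the loss per stage by $H/(H+n-1)$. Both ingredients are tight, so one might expect that $n$ must grow linearly in $H$.

In this paper we show that the correct order is $\sqrt H$. Our results are the following.

* The worst-case loss of any grid of levels has an exact formula (Theorems 3.1 and 4.1). For equal spacing it is indeed $H/(H+n-1)$.
* The *sine grid* $\lambda_i=i/n-\sin(2\pi i/n)/(2\pi)$ loses at most $\pi\sqrt H/n$, and no grid is asymptotically better (Theorems 3.2 and 4.1). For example, when $H=10^4$, a loss of $0.1$ requires 90,001 equally spaced levels, while 3,142 sine levels suffice.
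* A modeler who knows the instance, and chooses arbitrary valid sets and levels at each state, still needs asymptotically half as many layers in the worst case. Half as many also suffice (Theorems 3.3 and 4.1).
* For discounted problems with at most $K$ states, the smallest worst-case loss of a grid is $\min\{1,K\log(1+\sqrt H/K)/n\}$ up to absolute constants (Theorem 4.2).

Square-root growth of discretization error usually comes from cancellation between errors of opposite signs (e.g., Gopi et al. [6]). Here safety forces every level to be rounded up, so nothing cancels. Instead we choose a grid on which rounding up is statistically hard to distinguish from rounding down.

Several ideas behind the proofs are classical. The concave majorant in the exact formula produces a least favorable distribution in the sense of Huber and Strassen [9]. The sine grid comes from the density of least Fisher information on an interval (Huber [8], Bickel [4]). The Gaussian limit for many small shifts is Le Cam's (see [16]), and it plays a similar role in differential privacy (Dong et al. [5]). We also use companding and dithering from quantization theory (Bennett [3], Schuchman [15]) and entrywise perturbation of Markov chains (O'Cinneide [14]).

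Section 2 defines the model and the loss. Sections 3 and 4 treat finite and infinite horizons, respectively, and Section 5 concludes.

## 2. Preliminaries.

We consider MDPs with a finite state set $S$, finite action sets, and an initial state $s^{\rm ini}$. Rewards are collected in stages $1,\dots,T$ and discounted by $\gamma\in(0,1]$, where $\gamma<1$ if $T=\infty$. Put $H=\sum_{t=1}^T\gamma^{t-1}$ and $\omega_t=\gamma^{t-1}/H$. Since $\sum_{t\le T}t\gamma^{t-1}\le H^2$, Jensen's inequality gives

$$\sum_t\omega_t\sqrt t\le\sqrt H. \tag{1}$$

We write $\mathbf x=(\mathbf p_s,\mathbf r_s)$ for the transition probabilities and rewards of state $s$. An *$N$-layer uncertain MDP* (UMDP) $M$ has levels $0<\alpha_1<\dots<\alpha_N=1$ and, at each state, sets $\mathcal P_s^1\subseteq\dots\subseteq\mathcal P_s^N$. A distribution $\mu_s$ of $\mathbf x$ is *admissible* if $\mu_s(\mathcal P_s^j)\ge\alpha_j$ for all $j$. State-dependent levels are covered by merging the levels of all states and repeating sets.

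As in [18], parameters are drawn independently across states and stages. The value $V(M)$ is the largest expected total discounted reward that a history-dependent randomized strategy guarantees against all admissible distributions.

**Assumption 2.1** *(i) Every $\mathcal P_s^j$ is nonempty, convex and compact. (ii) All rewards lie in $[0,1]$. (iii) If $T<\infty$, the states are partitioned into stages $1,\dots,T+1$, and those of stage $T+1$ are terminal with value zero.*

For $\lambda\in[0,1]$, let $j(\lambda)$ be the first layer whose level is at least $\lambda$, and let $\mathcal P_s(\lambda)=\mathcal P_s^{j(\lambda)}$. For a randomized action $\pi_s$, define

$$B_s(\pi_s,\mathbf x,\mathbf v)=\sum_a\pi_s(a)\Big[r(s,a)+\gamma\sum_{s'}p(s'|s,a)v(s')\Big],\qquad Q_s(\pi_s,\lambda,\mathbf v)=\min_{\mathbf x\in\mathcal P_s(\lambda)}B_s(\pi_s,\mathbf x,\mathbf v).$$

Given a random variable $Z\in[0,1]$, let $V[Z]=v(s^{\rm ini})$, where $\mathbf v$ solves

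$$v(s)=\max_{\pi_s}\mathbb E\,Q_s(\pi_s,Z,\mathbf v)\quad\text{at every nonterminal state}. \tag{2}$$

The right side is monotone in $\mathbf v$, and it is a contraction if $T=\infty$. Hence the solution is unique, lies above every subsolution and lies below every supersolution. We call this the *comparison principle*. Because $Q_s$ is nonincreasing in $\lambda$, making $Z$ stochastically smaller can only increase $V[Z]$.

Throughout, $U,U_1,U_2,\dots$ are independent and uniform on $(0,1)$. We use the following result of Xu and Mannor [18, Theorems 3.1, 3.2, 4.1, 4.2 and their proofs]: *$V(M)=V[U]$, and the maximizers in (2) for $Z=U$ form an optimal strategy, called S-robust.* For $T=\infty$ this covers both their stationary and their non-stationary model.

A *grid* $\Lambda$ with $n$ levels is a sequence $0=\lambda_0<\lambda_1<\dots<\lambda_n=1$. Let $M_\Lambda$ be the $n$-layer UMDP that has the set $\mathcal P_s(\lambda_i)$ at level $\lambda_i$. We think of $M$ as all the available information, with $N$ arbitrarily large, and of $M_\Lambda$ as the model that is actually solved. For $U\in(\lambda_{i-1},\lambda_i]$, write $U^-=\lambda_{i-1}$ and $U^+=\lambda_i$. Then $V(M_\Lambda)=V[U^+]$.

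More generally, an *$n$-layer relaxation* of $M$ is a UMDP $M'$ on the same states and actions, with at most $n$ layers at each state, such that every distribution admissible in $M$ is admissible in $M'$. Its sets and levels are otherwise arbitrary and may depend on the state. The model $M_\Lambda$ is one example.

**Definition 2.1** *For fixed $T$ and $\gamma$, the loss of a grid and the fitted loss are*

$$\Gamma(\Lambda)=\sup_M\frac{V(M)-V(M_\Lambda)}H,\qquad \Gamma_n^{\rm fit}=\sup_M\inf_{M'}\frac{V(M)-V(M')}H.$$

*Here $M$ ranges over all UMDPs satisfying Assumption 2.1, and $M'$ over the $n$-layer relaxations of $M$. We let $\Gamma_n$ be the infimum of $\Gamma(\Lambda)$ over grids with at most $n$ levels.*

Finally, $\Phi$ is the standard normal distribution function, and $\mathrm{TV}_t(Z,Z')$ is the total variation distance between $t$ independent copies of $Z$ and $t$ independent copies of $Z'$. Applying the same function to $Z$ and $Z'$ does not increase this distance. If $Z$ and $Z'$ have densities $\psi^2$ and $\chi^2$ with $\psi,\chi\ge0$, the usual Hellinger bound gives

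$$\mathrm{TV}_t(Z,Z')\le\big(1-\langle\psi,\chi\rangle^{2t}\big)^{1/2}\le\sqrt t\,\|\psi-\chi\|_2. \tag{3}$$

## 3. Choosing the levels: finite-horizon case.

In this section we first compute the loss of an arbitrary grid. We then find an asymptotically optimal grid and determine how much is gained by fitting the layers to the instance.

**Definition 3.1** *Given a grid $\Lambda$, put $\lambda_{n+1}=1$. Let $\kappa$ be the least concave function on $[0,1]$ with $\kappa(\lambda_i)\ge\lambda_{i+1}$ for $i=0,\dots,n$, and define*

$$d_t(\Lambda)=\mathbb E\max\{0,\;1-\kappa'(U_1)\kappa'(U_2)\cdots\kappa'(U_t)\}.$$

**Theorem 3.1** *Let $T<\infty$. For every grid $\Lambda$,*

$$\Gamma(\Lambda)=\sum_{t=1}^T\omega_t\,d_t(\Lambda).$$

*Proof.* We first bound a difference of values by the distinguishability of two sequences of random levels. We then show that any monotone test between such sequences can be built into an MDP. The function $\kappa$ makes the two bounds meet.

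**Lemma 3.1** *Let $T\le\infty$. For all random variables $Z,Z'\in[0,1]$,*

$$V[Z]-V[Z']\le H\sum_t\omega_t\,\mathrm{TV}_t(Z,Z').$$

*Proof.* Let $\mathbf v$ and $\mathbf v'$ solve (2) for $Z$ and $Z'$. Let $\pi_s$ attain the maximum for $Z$, and let $\mathbf x_s^j$ minimize $B_s(\pi_s,\cdot,\mathbf v')$ over $\mathcal P_s^j$.

For a random variable $Y\in[0,1]$, consider the Markov reward process that draws an independent copy $Y_t$ at each stage and then uses $\pi_s$ and $\mathbf x_s^{j(Y_t)}$ at the current state $s$. Let $R[Y]$ be its expected total discounted reward. By construction,

$$v(s)\le\mathbb E B_s(\pi_s,\mathbf x_s^{j(Z)},\mathbf v),\qquad v'(s)\ge\mathbb E B_s(\pi_s,\mathbf x_s^{j(Z')},\mathbf v').$$

The comparison principle, applied to these two reward processes, yields

$$V[Z]-V[Z']\le R[Z]-R[Z']. \tag{4}$$

Given $Y_1,\dots,Y_t$, the expected reward of stage $t$ is a $[0,1]$-valued function of these variables, and this function does not depend on the law of $Y$. Stage $t$ therefore contributes at most $\gamma^{t-1}\mathrm{TV}_t(Z,Z')$ to the right side of (4). □

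Let $\mathcal J$ be a finite set of consecutive integers. For $t\le T$, let $f_t:\mathcal J^t\to[0,1]$ be nonincreasing in every coordinate. The *tree model* of $(f_t)$ has one action per state, and its states at stage $t$ are the words $h\in\mathcal J^{t-1}$. Let $\mathbf x_h^i$ be the parameter that pays $f_t(h,i)$ and moves to $(h,i)$ with certainty. The layers are indexed by $\mathcal J$, and layer $j$ is the convex hull of $\{\mathbf x_h^i:i\le j\}$.

**Lemma 3.2** *In a tree model with any levels, if $Z_1,Z_2,\dots$ are independent copies of $Z$, then*

$$V[Z]=H\sum_t\omega_t\,\mathbb E f_t\big(j(Z_1),\dots,j(Z_t)\big).$$

*Proof.* We claim that $v(h)=\sum_{k\ge t}\gamma^{k-t}\,\mathbb E f_k(h,j(Z_t),\dots,j(Z_k))$ for $h\in\mathcal J^{t-1}$. This holds at stage $T+1$. If it holds at stage $t+1$, then $f_t(h,i)+\gamma v(h,i)$ is nonincreasing in $i$. The minimum over layer $j$ is then attained at $\mathbf x_h^j$, which gives the claim at stage $t$. □

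We return to the theorem. The function $\kappa$ is piecewise linear, and its breakpoints belong to the grid. It satisfies $\kappa(\lambda_i)=\lambda_{i+1}$ at both endpoints and at every breakpoint. Since $\kappa\le1=\kappa(\lambda_{n-1})=\kappa(1)$, its slopes $\ell_i$ on $(\lambda_{i-1},\lambda_i)$ satisfy $\ell_1\ge\dots\ge\ell_n=0$. Put $\ell_0=\infty$.

Let $\mathbf c,\mathbf b,\mathbf q$ be the distributions on $\{0,\dots,n\}$ whose distribution functions at $i$ are $\lambda_i$, $\lambda_{i+1}$ and $\kappa(\lambda_i)$, respectively. Then $c_0=0$, and $q_i=\ell_ic_i$ for $i\ge1$. Hence the total variation distance between $\mathbf q^{\otimes t}$ and $\mathbf c^{\otimes t}$ is $d_t(\Lambda)$.

The variable $\lambda_I$ has the law of $U^+$ when $I\sim\mathbf c$, and the law of $U^-$ when $I\sim\mathbf b$. Moreover, $\mathbf q$ is stochastically smaller than $\mathbf b$. Taking $I\sim\mathbf q$ and applying Lemma 3.1, we obtain

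$$V(M)=V[U]\le V[\lambda_I]\le V(M_\Lambda)+H\sum_t\omega_td_t(\Lambda).$$

This is the upper bound.

For the lower bound, write $\mathbb E_{\mathbf b}$ for expectation under $\mathbf b^{\otimes t}$, and similarly for $\mathbf c$ and $\mathbf q$. Every nonincreasing $f:\{0,\dots,n\}^t\to[0,1]$ satisfies

$$\mathbb E_{\mathbf b}f-\mathbb E_{\mathbf c}f\le\mathbb E_{\mathbf q}f-\mathbb E_{\mathbf c}f\le d_t(\Lambda). \tag{5}$$

Let $f_t(i_1,\dots,i_t)$ equal $1$ if some $i_k$ is $0$ or if $\prod_k\ell_{i_k}\ge1$, and equal $0$ otherwise. This function is nonincreasing. It is the indicator of $\{\mathbf q^{\otimes t}\ge\mathbf c^{\otimes t}\}$, so it gives equality in the second inequality of (5).

It also gives equality in the first. Indeed, $f_t$ depends on $i_k$ only through $\ell_{i_k}$. The distribution functions of $\mathbf b$ and $\mathbf q$ agree at every $i$ with $\ell_i>\ell_{i+1}$, so $\ell_I$ has the same law under both.

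Take the tree model of $(f_t)$ with $\mathcal J=\{0,\dots,n\}$. Give layer $i<n$ the level $\lambda_{i+1}-\eta$ and layer $n$ the level $1$, where $0<\eta<\min_{i\ge1}c_i$. Then $j(\lambda_i)=i$, so $j(U^+)\sim\mathbf c$. The law of $j(U)$ tends to $\mathbf b$ as $\eta\to0$. By Lemma 3.2, $V(M)-V(M_\Lambda)$ tends to $H\sum_t\omega_td_t(\Lambda)$. □

The same quantity governs the quality of the decisions, and it limits every other use of the retained sets, such as reweighting them.

**Corollary 3.1** *(i) An S-robust strategy of $M_\Lambda$ guarantees at least $V(M)-H\Gamma(\Lambda)$ in $M$, and $\Gamma(\Lambda)$ cannot be replaced by a smaller constant. (ii) Every estimate of $V(M)$ that depends only on $M_\Lambda$ has worst-case error at least $H\Gamma(\Lambda)/2$.*

*Proof.* The strategy guarantees $V(M_\Lambda)$ in $M$ because $M_\Lambda$ is a relaxation. For sharpness, take a tree model that nearly attains $\Gamma(\Lambda)$, which is positive since $\ell_n=0$. Add an action at the root that starts a deterministic path of total reward slightly above $V(M_\Lambda)$. The S-robust strategy of the coarse model takes this action and forgoes nearly $H\Gamma(\Lambda)$. Part (ii) holds because $M$ and $M_\Lambda$ have the same coarse model. □

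**Example 3.1 (Equal spacing)** If $\lambda_i=i/n$, then $\kappa(x)=\min\{1,x+1/n\}$ and $d_t=1-(1-1/n)^t$. For any grid, $d_1=\max_x(\kappa(x)-x)=\max_i(\lambda_i-\lambda_{i-1})$. Thus equal spacing is optimal for $T=1$. For $\gamma=1$, however, its loss tends to one whenever $n=o(T)$.

We now turn to a better grid. Let

$$F^*(x)=x-\frac{\sin2\pi x}{2\pi}\quad(0\le x\le1),\qquad G(a)=\int_0^1\big(2\Phi(a\sqrt y)-1\big)\,dy.$$

Extend $F^*$ by $0$ on the left and by $1$ on the right. The *sine grid* $\Lambda_n^*$ has levels $F^*(i/n)$.

**Theorem 3.2** *Let $T<\infty$.*

*(i) For all $n$, $T$ and $\gamma$, we have $\Gamma(\Lambda_n^*)\le\pi\sqrt H/n$.*

*(ii) Let $\gamma=1$, and let $T,n\to\infty$ with $\pi\sqrt T/n\to a\in(0,\infty)$. Then $\Gamma(\Lambda_n^*)$ and $\Gamma_n$ both tend to $G(a)$.*

*Proof.* For the upper bounds, we turn the passage from $U^+$ to $U^-$ into a small shift of a smooth density. For the lower bound, we construct one statistic that detects the rounding on every grid.

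Let $F$ be any continuous distribution function that increases strictly from $0$ to $1$ on $[0,1]$. Let $X\sim F$, let $\Lambda$ have levels $F(i/n)$, and put $\rho(x)=F(\lceil nx\rceil/n)$. With $U=F(X)$ we have $U^+=\rho(X)$ and $U^-=\rho(X-1/n)$. Therefore

$$V(M)-V(M_\Lambda)\le V[\rho(X-1/n)]-V[\rho(X)]\le H\sum_t\omega_t\,\mathrm{TV}_t(X,X-1/n). \tag{6}$$

For the rest of this section take $F=F^*$. Then $X$ has density $\psi^2$, where $\psi(x)=\sqrt2\sin\pi x$ on $[0,1]$ and $\psi=0$ elsewhere. The function $\psi$ is Lipschitz on $\mathbb R$ and $\|\psi'\|_2=\pi$, so $\|\psi(\cdot+1/n)-\psi\|_2\le\pi/n$. Part (i) follows from (6), (3) and (1).

For part (ii), note that when $\gamma=1$, any numbers $e_t\in[-1,1]$ satisfy

$$\sum_t\omega_te_t=\int_0^1e_{\lceil yT\rceil}\,dy. \tag{7}$$

By Fatou's lemma it suffices to estimate single stages in the regime

$$t,n\to\infty,\qquad \pi\sqrt t/n\to z\in(0,\infty), \tag{8}$$

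and then to integrate with $z=a\sqrt y$.

**Lemma 3.3** *Let $W\in[-1,1]$ have a fixed law and be independent of $X$. In the regime (8),*

$$\mathrm{TV}_t(X,X+W/n)\to2\Phi(z|\mathbb EW|)-1.$$

*Proof.* The density of $X+W/n$ is $\psi_n^2$, where $\psi_n(x)=(\mathbb E\,\psi(x-W/n)^2)^{1/2}$. The functions $n(\psi_n-\psi)$ vanish outside $[-1,2]$ and are bounded by the Lipschitz constant of $\psi$. They converge to $-(\mathbb EW)\psi'$ at every $x\notin\{0,1\}$. Thus $\sqrt t(\psi_n-\psi)\to h\psi/2$ in $L^2$, where $h=-2(z/\pi)(\mathbb EW)\psi'/\psi$ on $(0,1)$.

We apply the local asymptotic normality lemma [16, Lemma 3.10.11]. It states that under this $L^2$ convergence, for independent $X_k$ with density $\psi^2$, the sum $L=\sum_{k\le t}\log(\psi_n^2/\psi^2)(X_k)$ converges in law to $N(-\sigma^2/2,\sigma^2)$ with $\sigma=\|h\psi\|_2$. Here $\sigma=2z|\mathbb EW|$. The total variation distance equals $\mathbb E\max\{0,1-e^L\}$, which tends to $2\Phi(\sigma/2)-1$. □

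With $W=-1$, Lemma 3.3 and (6) give $\limsup\Gamma(\Lambda_n^*)\le G(a)$. The next lemma supplies the lower bound. It allows adaptive grids, which we will need for Theorem 3.3.

**Lemma 3.4** *Fix $\epsilon\in(0,1/2)$. There is an increasing $g\in C^1[0,1]$, with $\mathbb Eg(U)=0$ and $\mathbb Eg(U)^2=1$, that has the following property. Let $U_k^\pm$ be the roundings of $U_k$ on a grid of at most $n$ levels, which may depend on $U_1,\dots,U_{k-1}$. In the regime (8), with probability tending to one uniformly in the choice of grids, both*

$$\sum_{k\le t}\big[g(U_k^+)-g(U_k)\big]\qquad\text{and}\qquad\sum_{k\le t}\big[g(U_k)-g(U_k^-)\big]$$

*are at least $(1-2\epsilon)\pi t/n$.*

*Proof.* Write $J(g)=(\int_0^1\sqrt{g'})^2$. Define $g_0$ on $(0,1)$ by $g_0(F^*(x))=-\cot\pi x$. Since $(F^*)'(x)=2\sin^2\pi x$, we have

$$\mathbb Eg_0(U)^2=\int_0^12\cos^2\pi x\,dx=1,\qquad g_0'(F^*(x))=\frac{\pi}{2\sin^4\pi x},\qquad J(g_0)=2\pi.$$

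For $m\ge1$, define $g_m\in C^1[0,1]$ by $g_m(1/2)=0$ and $g_m'=\min\{g_0',m\}$. By symmetry $\mathbb Eg_m(U)=0$. By monotone convergence, $\mathbb Eg_m(U)^2\to1$ and $J(g_m)\to2\pi$. Normalizing $g_m$ for a large $m$ gives a function $g$ with the required moments, with $g'>0$, and with $J(g)\ge2\pi(1-\epsilon/3)$.

Choose an integer $l$ such that $\min_Ig'\ge(1-\epsilon/3)\max_Ig'$ on every interval $I$ of length at most $1/l$. Given a grid, add to it the multiples of $1/l$. This can only decrease $\mathbb E[g(U^+)-g(U)]$ and $\mathbb E[g(U)-g(U^-)]$, and it leaves at most $n+l$ cells. A cell $I$ contributes to each expectation at least

$$\tfrac12|I|^2\min_Ig'\ge\tfrac12(1-\epsilon/3)\Big(\int_I\sqrt{g'}\Big)^2.$$

By the Cauchy–Schwarz inequality, each expectation is at least $(1-\epsilon/3)J(g)/(2(n+l))$. For large $n$ this is at least $\delta=(1-\epsilon)\pi/n$.

Let $D_k$ be the $k$th term of either sum, and let $C=g(1)-g(0)$. Then $D_k\in[0,C]$, and its conditional mean given $U_1,\dots,U_{k-1}$ is at least $\delta$. By convexity, the conditional mean of $e^{-\epsilon D_k/C}$ is at most $\exp(-(1-e^{-\epsilon})\delta/C)$. Markov's inequality and $1-e^{-\epsilon}\ge\epsilon-\epsilon^2/2$ give

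$$\Pr\Big(\sum_{k\le t}D_k\le(1-\epsilon)t\delta\Big)\le\exp\big(-\epsilon^2t\delta/(2C)\big).$$

The right side tends to zero because $t/n\to\infty$. □

Given any grid $\Lambda$ with at most $n$ levels, apply (5) to the indicator of $\sum_kg(\lambda_{i_k})\le0$. This gives

$$d_t(\Lambda)\ge\Pr\Big(\sum_{k\le t}g(U_k^-)\le0\Big)-\Pr\Big(\sum_{k\le t}g(U_k^+)\le0\Big).$$

In the regime (8), $t^{-1/2}\sum_kg(U_k)$ is asymptotically standard normal and $\pi t/n=(z+o(1))\sqrt t$. Lemma 3.4 therefore yields $\liminf\inf_\Lambda d_t(\Lambda)\ge2\Phi((1-2\epsilon)z)-1$. Letting $\epsilon\to0$ and using Theorem 3.1 and (7), we obtain $\liminf\Gamma_n\ge G(a)$. □

The sine grid is chosen without looking at the instance. One might hope that a modeler who can solve $M$, and then design the layers of each state, would need far fewer of them. The next theorem shows that this is worth exactly a doubling of $n$.

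**Theorem 3.3** *Under the conditions of Theorem 3.2(ii), $\Gamma_n^{\rm fit}\to G(a/2)$.*

*Proof.* For the upper bound we shift the sine grid at random and then select a good shift for each state. Put $m=n-1$. For $\theta\in(0,1)$, let $\Lambda^\theta$ have the levels $F^*((i-1+\theta)/m)$, $i=1,\dots,n$. Rounding $U=F^*(X)$ up on this grid gives $U_\theta^+=F^*(X+W/m)$, where $W$ is the fractional part of $\theta-mX$. If $\theta$ is uniform and independent of $X$, then so is $W$.

With this random $\theta$, let $\mathbf w$ solve (2) for $Z=F^*(X+W/m)$, with maximizers $\pi_s$. Then

$$w(s)=\int_0^1\mathbb E\,Q_s(\pi_s,U_\theta^+,\mathbf w)\,d\theta.$$

For each $s$, choose $\theta_s$ at which the integrand is at least $w(s)$, and let $M'$ use the grid $\Lambda^{\theta_s}$ at $s$. The vector $\mathbf w$ is a subsolution of the Bellman equation of $M'$, so $V(M')\ge V[Z]$. By Lemma 3.1,

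$$V(M)-V(M')\le H\sum_t\omega_t\,\mathrm{TV}_t(X,X+W/m).$$

Since $\mathbb EW=1/2$, Lemma 3.3 and (7) give $\limsup\Gamma_n^{\rm fit}\le G(a/2)$.

For the lower bound, take $g$ from Lemma 3.4 and let $N=n^2$. Let $M$ be the tree model with $\mathcal J=\{1,\dots,N\}$, levels $j/N$, and

$$f_t(j_1,\dots,j_t)=\mathbf 1\Big\{\sum_{k\le t}g(j_k/N)\le\frac{\pi t}{2n}\Big\}.$$

We have $|j(U)/N-U|\le1/N$, and $t/N$ is bounded in the regime (8). By the central limit theorem, the term $\mathbb Ef_t(j(U_1),\dots,j(U_t))$ in Lemma 3.2 tends to $\Phi(z/2)$.

Let $M'$ be any $n$-layer relaxation. Fix a state $h$, and let $\lambda_i$ be the levels of $M'$ there. The uniform distribution on the $N$ distinct points $\mathbf x_h^j$ is admissible in $M$, and hence in $M'$. The $i$th set of $M'$ thus contains at least $\lambda_iN$ of these points, and so it contains one with $j/N\ge\lambda_i$. Placing mass $\lambda_i-\lambda_{i-1}$ on that point, for each $i$, is admissible in $M'$.

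Use these distributions at all states. The $k$th letter $J_k$ of the trajectory can then be generated from $U_k$ so that $J_k/N\ge U_k^+$, where the rounding uses the grid of the current state. By Lemma 3.4, the expected reward of stage $t$ is at most $\Phi(z/2-(1-2\epsilon)z)+o(1)$, uniformly in $M'$. It follows that

$$\liminf\Gamma_n^{\rm fit}\ge\int_0^1\Big[\Phi\big(\tfrac12a\sqrt y\big)-\Phi\big((2\epsilon-\tfrac12)a\sqrt y\big)\Big]dy.$$

Letting $\epsilon\to0$ completes the proof. □

Theorem 3.3 also gives the worst-case loss from describing *known*, finitely supported parameter distributions by $n$ valid nested sets. The lower bound used only the uniform distributions, under which the value is $V(M)$. For the upper bound, let $\mathbf v$ and $\pi_s$ be optimal for the known distributions. Order the atoms at each state by decreasing $B_s(\pi_s,\cdot,\mathbf v)$. Take as layers the convex hulls of initial segments, with the cumulative probabilities as levels. Then $\mathbf v$ is a subsolution for this UMDP and the known distributions are admissible in it, so it has the same value and the theorem applies.

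## 4. Choosing the levels: discounted reward infinite-horizon case.

We now let $T=\infty$, so that $H=1/(1-\gamma)$. The results of Section 3 carry over, and the limits take a closed form. Since states can be revisited, it also becomes meaningful to ask what a small state space saves.

**Theorem 4.1** *Let $T=\infty$.*

*(i) Theorem 3.1, Corollary 3.1 and Theorem 3.2(i) remain valid. In particular, equal spacing has loss $H/(H+n-1)$.*

*(ii) Let $H,n\to\infty$ with $\pi\sqrt H/n\to a\in(0,\infty)$. Then*

$$\lim\Gamma(\Lambda_n^*)=\lim\Gamma_n=\frac a{\sqrt{2+a^2}},\qquad\lim\Gamma_n^{\rm fit}=\frac a{\sqrt{8+a^2}}.$$

*Proof.* The upper bounds in terms of $d_t$ and $\mathrm{TV}_t$ used only Lemma 3.1 and the comparison principle, both of which hold for $T=\infty$. For the lower bounds, cut each tree model after $\hat T$ stages and make its leaves absorbing with zero reward. The omitted stages have total weight $\gamma^{\hat T}$, which is arbitrarily small. This proves (i), where the formula for equal spacing follows by summing the geometric series from Example 3.1.

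For (ii), replace (7) by

$$\sum_t\omega_te_t=\int_0^\infty e_{\lceil y/\log(1/\gamma)\rceil}\exp(-y)\,dy.$$

Since $1/\log(1/\gamma)\sim H$, each fixed $y$ again gives the regime (8) with $z=a\sqrt y$. The single-stage estimates are unchanged. Thus $G(a)$ is replaced by $\Pr(|\xi|\le a\sqrt Y)$, where $\xi$ is standard normal and $Y$ is an independent standard exponential variable. This probability equals $\mathbb E\exp(-\xi^2/a^2)=a/\sqrt{2+a^2}$. □

Consequently, for fixed $\varepsilon\in(0,1)$ and $\gamma\to1$, the smallest grid with loss at most $\varepsilon$ has

$$(1+o(1))\,\frac\pi\varepsilon\sqrt{\frac{1-\varepsilon^2}{2(1-\gamma)}}$$

levels.

Tree models are large. Let $\Gamma_{n,K}$ be defined as $\Gamma_n$, but with $M$ restricted to UMDPs having at most $K$ states. The next theorem determines its order in all three parameters.

**Theorem 4.2** *Let $T=\infty$, $\gamma\ge1/2$ and $K\ge3$, and put $\Psi=K\log(1+\sqrt H/K)$. For every $n$,*

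$$\frac1{160}\min\Big\{1,\frac\Psi n\Big\}\le\Gamma_{n,K}\le\min\Big\{1,\frac{64\Psi}n\Big\}.$$

*The lower bound holds already for UMDPs with one action and two layers, a point and an interval.*

*Proof.* For the upper bound we use a density that is nearly exponential in the middle and vanishes quadratically at the ends. A shift of this density splits into a small relative change and a small Hellinger change. Lemma 3.1 handles the second, and the following lemma handles the first.

**Lemma 4.1** *Suppose $|S|\le K$ and the laws of $Z$ and $Z'$ are within a factor $e^\eta$ of each other on every event. Then $V[Z]-V[Z']\le2K\eta H$.*

*Proof.* Let $P_Y$ and $\mathbf r_Y$ be the transition matrix and reward vector of the process that defines $R[Y]$ in (4). Each entry is the expectation of a nonnegative function of $Y$. It therefore changes by a factor of at most $e^\eta$ between $Y=Z$ and $Y=Z'$.

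We have $R[Y]=H\boldsymbol\nu_Y^\top\mathbf r_Y$, where $\boldsymbol\nu_Y$ is stationary for the chain that follows $P_Y$ with probability $\gamma$ and otherwise restarts at $s^{\rm ini}$. This chain is irreducible on the states reachable from $s^{\rm ini}$, and these states are the same for $Z$ and $Z'$.

By the Markov chain tree theorem [1], $\nu_Y(s)$ is proportional to the sum, over spanning trees directed toward $s$, of the product of the transition probabilities along the edges. Each product has at most $K-1$ factors. Hence $\boldsymbol\nu_{Z'}\ge e^{-2(K-1)\eta}\boldsymbol\nu_Z$, a bound of the type given in [14]. It follows that $R[Z']\ge e^{-2K\eta}R[Z]\ge R[Z]-2K\eta H$. Now apply (4). □

Put $\beta=4\log(1+\sqrt H/K)$ and $\eta=\beta/n$, so that $64\Psi/n=16K\eta$. The loss is at most one, so we may assume $\eta\le1$. Define

$$\psi(x)=C\big(e^{\beta\min\{x,1-x\}}-1\big)\quad(0\le x\le1),$$

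with $\psi=0$ elsewhere and $C$ chosen so that $\|\psi\|_2=1$. On $[1/4,3/4]$ we have $\psi\ge C\sqrt H/K$, and therefore $C\le\sqrt2K/\sqrt H$. Let $X$ have density $\psi^2$, and use the grid and the map $\rho$ from (6).

Let $\psi_1=\psi(\cdot+1/n)$. Since $\log(\psi+C)$ is $\beta$-Lipschitz on $\mathbb R$ and $e^\eta-1\le2\eta$,

$$e^{-\eta}\psi-2C\eta\le\psi_1\le e^\eta\psi+2C\eta.$$

Let $\chi(x)$ be the point of $[e^{-\eta}\psi(x),e^\eta\psi(x)]$ nearest to $\psi_1(x)$. Then $|\chi-\psi_1|\le2C\eta$, and the difference vanishes outside $[-1,1]$. The normalized function $\tilde\chi=\chi/\|\chi\|_2$ therefore satisfies

$$\|\tilde\chi-\psi_1\|_2\le2\|\chi-\psi_1\|_2\le4\sqrt2\,C\eta\le\frac{8K\eta}{\sqrt H},\qquad e^{-4\eta}\psi^2\le\tilde\chi^2\le e^{4\eta}\psi^2.$$

Let $\tilde X$ have density $\tilde\chi^2$. Lemma 3.1, (3) and (1) give $V[\rho(X-1/n)]-V[\rho(\tilde X)]\le8K\eta H$. Lemma 4.1 gives $V[\rho(\tilde X)]-V[\rho(X)]\le8K\eta H$. Adding these and using the first inequality of (6) proves the upper bound.

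For the lower bound, we find a wide gap in the grid and amplify it with a random walk. Fix a grid with at most $n$ levels, and put

$$m=\big\lfloor\min\{(K-1)/2,\sqrt H\}\big\rfloor\ge1,\qquad\sigma_0=\frac{m^2}{4H}\le\frac14.$$

The intervals $(1-\lambda_i,1-\lambda_{i-1}]$ cover $(\sigma_0,1]$. One of them meets it in an interval $(y,\sigma']$ with $\sigma'=1-\lambda_{i-1}$ and $\log(\sigma'/y)\ge\log(1/\sigma_0)/n$. Let $\sigma=\sqrt{y\sigma'}$. Then

$$\sigma\ge\sigma_0,\qquad\lambda_{i-1}<1-\sigma<\lambda_i,\qquad\frac{\sigma'}\sigma-1\ge\frac1n\log\frac{2\sqrt H}m. \tag{9}$$

The model $M$ has states $-m,\dots,m$, starts at $0$, and pays $(x+m)/(2m)$ at state $x$. The two end states are absorbing. From an interior state the process moves up with probability $\sigma/2$, moves down with an uncertain probability $\theta$, and otherwise stays. The first layer is $\theta=0$, at level $1-\sigma$. The second layer is $\theta\in[0,1/2]$.

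In $M$ the mean of $\theta$ is at most $\sigma/2$. The position is then a submartingale, so $V(M)\ge H/2$. In $M_\Lambda$, by (9), the mean of $\theta$ can be any number in $[0,\sigma'/2]$. Let it be $\sigma(1+\zeta)/2$ at every interior state, where $\zeta=\min\{1/m,\sigma'/\sigma-1\}$.

Let $P$ be the resulting transition matrix, $\nu$ its normalized discounted occupation measure, and $u$ the $\nu$-mass of the interior states. Since $\nu=(1-\gamma)\delta_0+\gamma\nu P$, every function $f$ with $f(0)=0$ satisfies

$$\nu f=\gamma H\,\nu(Pf-f).$$

For $f(x)=x$, this gives $\nu f=-\gamma H\sigma\zeta u/2$. Hence

$$\frac{V(M)-V(M_\Lambda)}H\ge\frac{\gamma H\sigma u\,\zeta}{4m}. \tag{10}$$

For $f(x)=x^2$, we have $Pf-f=\sigma+\sigma\zeta(1-2x)/2\le2\sigma$ in the interior, so $m^2(1-u)\le2\gamma H\sigma u$. Also $m^2\le4H\sigma\le8\gamma H\sigma$. Together these give $m^2\le10\gamma H\sigma u$. By (9) and (10), the loss is at least

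$$\frac{m\zeta}{40}\ge\frac1{40}\min\Big\{1,\frac mn\log\frac{2\sqrt H}m\Big\}.$$

It remains to check that $m\log(2\sqrt H/m)\ge\Psi/4$. If $m=\lfloor(K-1)/2\rfloor$, then $m\ge K/4$ and $2\sqrt H/m\ge1+\sqrt H/K$, which suffices. Otherwise $m=\lfloor\sqrt H\rfloor\ge\sqrt H/2$, and the left side is at least $(\log2)\sqrt H/2\ge\sqrt H/4\ge\Psi/4$. □

Theorem 4.2 has two regimes. For fixed $K$, the number of levels need only grow as $\log H$. Once $K$ reaches $\sqrt H$, further states do not change the order.

Equal spacing gains nothing from a small state space. Consider a state that pays $1$ and returns to itself with confidence arbitrarily close to one. Let its outer layer also allow paying $0$ and moving to an absorbing state with zero reward. These two-state models already approach the loss $H/(H+n-1)$.

## 5. Concluding remarks.

We have determined how much a nested-set distributionally robust MDP loses by using finitely many confidence levels. The grid that is best for one stage is poor for many stages, because its outermost set receives weight $1/n$ at every step. The sine grid gives that set a weight of order $n^{-3}$ and lets the other weights vary smoothly. Its one-stage error is about twice as large, but its loss grows only as the square root of the horizon. Adopting it requires no change to the algorithms of [18].

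Two sharper questions remain open. Theorem 3.1 reduces the choice of an exactly optimal grid, for given $n$ and horizon, to an explicit minimization in $n-1$ variables, which we have solved only asymptotically. In Theorem 4.2 we have found the order of the loss but not its leading constant.
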